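\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newenvironment{prof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\pos{\mathcal{P}}

\title{Periodic Scheduling with Time Windows:\\ a Cube Root Lower Bound on the Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ non-preemptive, strictly periodic jobs with harmonic periods, release dates and deadlines on one machine. With periods written in binary, it is NP-hard to distinguish feasible instances from instances that stay infeasible on a machine $n^{1/3-\varepsilon}$ times faster. This holds even if every window lies between two consecutive multiples of the least period. For such windows the exponent is exact: a randomized algorithm schedules every feasible instance at speed $O(n^{1/3}\log^8 n)$ in expected polynomial time. With only two periods and polynomially bounded data, we prove NP-hardness for a speed $\Omega(\sqrt{\log n/\log\log n})$.
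\end{abstract}

\section{Introduction}

A message of a control loop is sent once per period, after the sensor has been read and before the actuator needs the value. Strictly periodic schedules are computed offline for automotive buses~\cite{luk,dvorak} and avionic processors~\cite{eis,alsheikh}. When no schedule is found, a designer may turn to faster hardware, and would like to know how much faster it has to be.

Hanen and Hanz\'alek~\cite{hh} cut time into rows of equal length and identify harmonic periodic schedules with ruled 2D packings. Their approximation result implies that, without time windows, a machine twice as fast lets a polynomial algorithm schedule any feasible instance. They also carry release dates and deadlines over to the packing model, provided these dates are multiples of the row length.

This paper shows that no constant guarantee survives when the dates are arbitrary. Unless P${}={}$NP, no polynomial algorithm achieves speed $n^{1/3-\varepsilon}$ for $n$ jobs, even if each window lies inside one row (Theorem~\ref{th:lower}). The periods in that construction are exponentially large. With two periods and polynomially bounded data, every constant speed is still excluded (Theorem~\ref{th:two}). For windows inside one row, a randomized algorithm matches the cube root up to logarithmic factors (Theorem~\ref{th:upper}).

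\section{State of the art}

Non-preemptive periodic scheduling on one machine is strongly NP-hard for harmonic periods~\cite{cai,korst}. It becomes polynomial when the processing times are harmonic too, as shown by Korst et al.~\cite{korst} and, more generally, by Hanen et al.~\cite{hghl}. Eisenbrand et al.~\cite{eis} represent harmonic schedules by trees and prove that $2$ is the best ratio for minimizing the number of machines, unless P${}={}$NP.

The packing view is due to Lukasiewycz et al.~\cite{luk} for powers of two and to~\cite{hh,grus} for harmonic periods. Lemma~7 of~\cite{hh} gives a packing whose width exceeds the optimum by at most the largest processing time, hence the speed $2$ quoted above. Scaling all processing times by a common factor is also the criterion of Al Sheikh et al.~\cite{alsheikh}.

For non-periodic jobs with release dates and deadlines, Bansal et al.~\cite{bansal} schedule every feasible one machine instance at constant speed in polynomial time. So a constant speed suffices for harmonic periods alone, and for windows alone. Bonifaci et al.~\cite{boni} exclude a constant speed for preemptive periodic tasks, but their proof uses non-harmonic periods. We know of no earlier superconstant lower bound for harmonic periods.

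Several of our tools are borrowed. Unit jobs that cannot move are the enforcers of Garey and Johnson~\cite{gj}. Rounding jobs to nested intervals is used in~\cite{bansal}. Discarding positions that leave no room for smaller jobs is close to the forbidden intervals of Chuzhoy et al.~\cite{cgkn}. Lemma~\ref{lem:greedy} is the greedy rule of Azar, Naor and Rom~\cite{anr}, run along the branches of a tree.

\section{Time windows and the 1 machine harmonic case}

\subsection{Problem definition}

We are given jobs $J_1,\ldots,J_n$, usually designated by their index. Job $J_i$ has a processing time $p_i\ge1$, a period $T_{n_i}$ and a window $W_i=[r_i,d_i)$ of length $|W_i|\ge p_i$. All data are integers. The distinct periods are $T_1<T_2<\cdots$, and each divides the next. We set $w=T_1$ and $B_h=T_h/w$.

A \emph{schedule at speed} $S\ge1$ gives each job a real starting time $s_i$ with $[s_i,s_i+p_i/S)\subseteq W_i$. The job occupies this interval and its translates by $T_{n_i},2T_{n_i},\ldots$, and no two jobs may overlap. An instance is \emph{feasible} if it has a schedule at speed $1$. An algorithm \emph{achieves speed} $S$ if it always either returns a schedule at speed $S$ or correctly reports that the instance is not feasible.

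\subsection{Fixed rows and trees}

Row $v$ is the interval $[vw,(v+1)w)$. An instance is \emph{row-confined} if each window $W_i$ lies in a single row $v_i$, with $0\le v_i<B_{n_i}$. Then only $u_i=s_i-v_iw$ remains to be chosen. In the packing of~\cite{hh}, each rectangle has a fixed vertical coordinate and slides horizontally.

Until Section~\ref{sec:general}, all instances are row-confined. We translate $W_i$ by $-v_iw$, so that $W_i\subseteq[0,w)$, and we identify a scheduled job with its interval $[u_i,u_i+p_i/S)$. Let us write
\[
i\preceq j\quad\text{if}\quad n_i\le n_j\ \text{ and }\ v_j\equiv v_i\pmod{B_{n_i}},
\]
and call $i$ and $j$ \emph{related} if $i\preceq j$ or $j\preceq i$.

\begin{lemma}[Lemma 1 of \cite{hh}]
Two distinct jobs collide if and only if they are related and their intervals intersect.
\end{lemma}

The relation $\preceq$ is transitive. We call \emph{chains} the $n$ sets $C_j=\{i: i\preceq j\}$. The jobs of a chain are pairwise related, and any two related jobs lie in a common chain. Notice that if $i\preceq j$, then every chain containing $j$ contains $i$, so every job related to $j$ is related to $i$.

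\begin{lemma}\label{lem:tree}
Let jobs with windows in $[0,w)$ be placed on the nodes of a rooted tree, with at least one at the root. Let $b\ge2$ bound the number of children of a node. If the jobs at depth $h$ get period $b^hw$, rows can be chosen so that two jobs are related exactly when their nodes lie on a common root-to-leaf path.
\end{lemma}
\begin{prof}
Number the children of each node from $0$. Give the node reached through children $y_1,\ldots,y_h$ the row $y_1+y_2b+\cdots+y_hb^{h-1}$. Two rows are congruent modulo $b^h$ exactly when their first $h$ digits agree.
\end{prof}

\subsection{Lower bound}\label{sec:lower}

Consider a 3-SAT formula with $N$ variables and $M$ clauses, and a power of two $k\ge4$. We build an instance that is feasible if the formula is satisfiable, and has no schedule at speed $k/3$ otherwise.

At that speed a long job covers only a small share of its original interval. We arrange that this share still displaces $k$ short jobs, and that these $k$ jobs block a whole interval elsewhere.

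Let $g=k$ (another value is used in Section~\ref{sec:two}) and $w=4Nk^2g$. Cut $[0,w)$ regularly in four nested ways: into \emph{units} of length $1$, and into \emph{small}, \emph{medium} and \emph{large} segments of lengths $g$, $kg$ and $k^2g$. The leftmost unit of a small segment is its \emph{post}. A \emph{pin} is a job of processing time $1$ whose window is a unit. At any speed, no other job related to a pin can contain its unit.

Each variable $z$ owns four consecutive large segments, in the order
\[
A_z,\quad A'_z,\quad A'_{\bar z},\quad A_{\bar z}.
\]
For a literal $\ell$, let $a_{\ell,1},\ldots,a_{\ell,k^2}$ be the small segments of $A_\ell$, and $a'_{\ell,1},\ldots,a'_{\ell,k^2}$ those of $A'_\ell$. Both lists start from the common endpoint of $A_\ell$ and $A'_\ell$. The medium segments of $A_\ell$ and of $A'_\ell$ are numbered from $1$ to $k$ in the same way. The instance is given by Lemma~\ref{lem:tree}, applied to the following tree.

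\paragraph{Shuttles.} The tree starts with a path $\nu_{k^2},\ldots,\nu_1$, whose root is $\nu_{k^2}$. For each literal $\ell$, node $\nu_t$ carries a \emph{shuttle} $X_{\ell,t}$ of processing time $k-1$. Its window is the smallest interval containing $a_{\ell,t}$ and $a'_{\ell,t}$.

For $1\le t<k^2$, node $\nu_{t+1}$ has a second child, which is a leaf. This leaf carries a pin on every unit of $a_{\ell,t}$ and $a'_{\ell,t}$, for all $\ell$. These pins are related to the shuttles of $\nu_{t'}$ exactly when $t'>t$.

\paragraph{Guards.} For each variable $z$, node $\nu_1$ has a child labelled $(U,V)$ with $U=V=\{1,\ldots,k\}$. A node $(U,V)$ with $|U|=|V|>1$ has four children $(U',V')$, where $U'$ is the lower or upper half of $U$, and $V'$ is the lower or upper half of $V$. Such a child carries a pin on every post of the medium segments of $A'_z$ with number in $U\setminus U'$, and of those of $A'_{\bar z}$ with number in $V\setminus V'$.

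The leaf $(\{x\},\{y\})$ also carries a \emph{guard} $G_{z,x,y}$, with processing time $kg$ and window $A'_z\cup A'_{\bar z}$. The pins related to this guard occupy exactly the posts of its window that lie outside medium segment $x$ of $A'_z$ and medium segment $y$ of $A'_{\bar z}$.

\paragraph{Clause jobs.} For each clause, $\nu_1$ has a child, which is a leaf. It carries a \emph{clause job} with processing time $k^2g$ and window $[0,w)$. It also carries a pin on the leftmost unit of every medium segment that lies in no $A_\ell$ with $\ell$ in the clause. These units are posts.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, the instance is feasible.
\end{lemma}
\begin{prof}
Fix a satisfying assignment. Run $X_{\ell,t}$ just after the post of $a'_{\ell,t}$ if $\ell$ is true, and just after the post of $a_{\ell,t}$ if $\ell$ is false. The shuttles use distinct small segments and avoid all the pins related to them.

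If $\ell$ is true, $A_\ell$ contains no shuttle. If $\ell$ is false, $A'_\ell$ contains none. Run each clause job on $A_\ell$ for a true literal $\ell$ of its clause. Run $G_{z,x,y}$ on medium segment $x$ of $A'_z$ if $z$ is false, and on medium segment $y$ of $A'_{\bar z}$ otherwise. These jobs avoid the shuttles and their own related pins. They lie on distinct leaves, so no two of them are related. Finally, related pins have distinct units.
\end{prof}

\begin{lemma}\label{lem:no}
If the instance has a schedule at speed $k/3$, the formula is satisfiable.
\end{lemma}
\begin{prof}
Shuttle $X_{\ell,t}$ lasts $3(k-1)/k\ge2$, so it contains a unit. All units of its window outside $a_{\ell,t}\cup a'_{\ell,t}$ carry related pins. Hence
\begin{equation}\label{eq:shuttle}
X_{\ell,t}\ \text{ meets }\ a_{\ell,t}\ \text{ or }\ a'_{\ell,t}.
\end{equation}

A clause job lasts $3kg$, so it contains a medium segment. Because of its pins, this is medium segment $x$ of $A_\ell$, for some $x$ and some literal $\ell$ of the clause. We say that the clause selects $(\ell,x)$. The clause job is related to all shuttles, so no shuttle meets this segment. By (\ref{eq:shuttle}), each small segment inside medium segment $x$ of $A'_\ell$ is then met by a shuttle.

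Assume that $(z,x)$ and $(\bar z,y)$ are both selected. Guard $G_{z,x,y}$ lasts $3g$, so it contains a small segment. Because of its pins, this segment lies in medium segment $x$ of $A'_z$ or in medium segment $y$ of $A'_{\bar z}$. In both cases the guard meets a shuttle. It is related to all shuttles, a contradiction.

So the selected literals can all be set to true, which satisfies every clause.
\end{prof}

\begin{theorem}\label{th:lower}
Fix $0<\varepsilon<1/3$. Among row-confined harmonic instances written in binary, it is NP-hard to distinguish the feasible ones from those with no schedule at speed $n^{1/3-\varepsilon}$. Under the Exponential Time Hypothesis~\cite{ip}, no deterministic polynomial algorithm achieves speed $o((n/\log n)^{1/3})$ on such instances.
\end{theorem}
\begin{prof}
Take $k\ge M$. There are $2Nk^2$ shuttles and $Nk^2$ guards. The side leaves of the path carry $4Nk(k^2-1)$ pins. The clause leaves carry at most $4NkM\le4Nk^2$ jobs. The subtree of one variable carries
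\[
\sum_{h=1}^{\log_2k}4^h\cdot\frac{2k^2}{2^h}<4k^3
\]
pins. Hence $k^3\le n\le10Nk^3$. The tree has depth $O(k^2)$, so the instance is built in time polynomial in $N$ and $k$.

Let $k$ be the least power of two with $k\ge M$ and $k\ge(7N)^{1/\varepsilon}$. Then
\[
n^{1/3-\varepsilon}\le(10N)^{1/3}k^{1-3\varepsilon}\le k/3,
\]
and Lemmas~\ref{lem:yes} and~\ref{lem:no} give the first claim.

For the second, fix $\eta>0$ and take $k=2^{\lceil\eta N\rceil}$. This exceeds $M=O(N^3)$ for large $N$. We have $n/\log_2n\le10k^3/(3\eta)$, so the assumed speed is below $k/3$ for large $N$. Thus 3-SAT would be solved in time $2^{O(\eta N)}$ for every $\eta>0$.
\end{prof}

\subsection{The case of two periods}\label{sec:two}

A row-confined instance with one period is an ordinary non-periodic instance, so a constant speed is achievable~\cite{bansal}. A second period is enough to lose this property.

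\begin{theorem}\label{th:two}
There is a constant $c>0$ such that, among row-confined instances with two harmonic periods, it is NP-hard in the strong sense to distinguish the feasible ones from those with no schedule at speed $1+c\sqrt{\log n/\log\log n}$.
\end{theorem}
\begin{prof}
We repeat the construction with $g=k^{k^2}+1$ and a tree of depth one. The root carries all shuttles. Their windows are defined as before, but $X_{\ell,t}$ now has processing time $k^t$. The \emph{hole} of $a_{\ell,t}$ or $a'_{\ell,t}$ consists of the $k^t$ units that follow its post. One leaf carries a pin on every unit that is in no hole. Each guard has a leaf of its own, with a pin on every post of its window outside its two medium segments. The clause leaves are as before.

At speed $1$, a shuttle fits in either of its two holes, so the proof of Lemma~\ref{lem:yes} is unchanged.

At speed $k/3$, shuttle $X_{\ell,t}$ contains at least $3k^{t-1}-1>k^{t-1}$ consecutive units. Holes are separated by pins, so these units lie in one hole. The only holes of its window that are long enough are those of $a_{\ell,t}$ and $a'_{\ell,t}$. So (\ref{eq:shuttle}) holds, and the rest of the proof of Lemma~\ref{lem:no} is unchanged.

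Let $k\ge4$ be the largest power of two with $k^{k^2}\le N+M$, or $k=4$ if there is none. Then $n$ and both periods are polynomial in $N+M$. Since $(2k)^{4k^2}>N+M$, we get $k=\Omega(\sqrt{\log n/\log\log n})$. Finally $k/3\ge1+k/12$.
\end{prof}

\subsection{Cells and admissible positions}

We now show that the exponent $1/3$ cannot be raised for row-confined instances. The algorithm gives most jobs a tentative position, reserves a few short blocks in each position, and moves smaller jobs out of these blocks. With about $n^{1/3}$ candidate blocks per position, too few jobs have to move far to spoil many candidates.

Rescale time so that $w=1$. A \emph{cell} is an interval $[a3^{-e},(a+1)3^{-e})\subseteq[0,1)$ with $a,e$ non-negative integers. Two cells are nested or disjoint. The \emph{parent} of a cell is the cell three times as long that contains it. Let $q_j$ be the largest cell length not exceeding $p_j/2$. Then $p_j<6q_j$, and any subinterval of $[0,1)$ of length $p_j$ contains a cell of length $q_j$.

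Job $j$ is \emph{loose} if $|W_j|>np_j$, and \emph{tight} otherwise. A \emph{position} of a tight job $j$ is a cell of length $q_j$ contained in $W_j$. As $|W_j|<6nq_j$, the set $\pos$ of all positions has at most $6n^2$ elements. An \emph{assignment} maps some tight jobs to positions of these jobs. Its \emph{congestion} is the largest number of jobs of one chain that are mapped to the very same cell.

Let $L$, and then $\sigma$, be the least powers of $3$ with
\[
L\ge6(1+\log_3(6n)),\qquad \sigma\ge4Ln^{1/3}.
\]
We have $L\ge27$, $L\ge1+2\ln n$, $2^L\ge24n^3$, $\sigma^3\ge64L^3n$ and $\sigma L\le3^L$. Moreover,
\begin{equation}\label{eq:scales}
\text{any range }[x,6nx]\text{ contains at most }L/6\text{ cell lengths.}
\end{equation}

\begin{lemma}\label{lem:greedy}
Let each job of a set $D$ of tight jobs have a list of positions, and let $c\ge1$. Assume that for each chain $C$, the jobs of $C\cap D$ can be spread fractionally over their lists, with total weight at most $c$ on each cell. Then an assignment of $D$ to the lists with congestion at most $cL$ can be found in polynomial time.
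\end{lemma}
\begin{prof}
Take the jobs by non-decreasing period. Job $j$ goes to a cell of its list that has received the fewest jobs related to $j$. Call this number the rank of $j$.

Fix a chain $C$. For $j\in C$, the earlier jobs related to $j$ are exactly the earlier jobs of $C$. So the jobs of $C$ in one cell have ranks $0,1,2,\ldots$ Let $m_h$ be the number of jobs of $C$ with rank at least $h$. Exactly $m_h-m_{h+1}$ cells receive more than $h$ jobs of $C$. The list of a job of $C$ with rank at least $h+1$ contains only such cells. Hence $m_{h+1}\le c(m_h-m_{h+1})$, and $m_h\le ne^{-h/(c+1)}$. All ranks are thus at most $2c\ln n\le cL-1$.
\end{prof}

We define admissibility by induction on $q_i$. A position $I$ of a tight job $i$ is \emph{admissible for} $i$ if the two following conditions hold:
\begin{itemize}
\item[(A1)] no loose job related to $i$ has its window inside $I$;
\item[(A2)] in every chain containing $i$, the tight jobs $j$ with $q_j<q_i$ can be given pairwise distinct admissible positions, none of them inside $I$.
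\end{itemize}
All admissible positions are computed in polynomial time by bipartite matching.

\begin{lemma}\label{lem:adm}
\begin{itemize}
\item[(i)] In a feasible instance, the tight jobs of each chain can be given pairwise distinct admissible positions.
\item[(ii)] Let $I$ be admissible for $i$, and let $j$ be related to $i$. If $j$ is loose or $q_j<q_i$, then $W_j\not\subseteq I$.
\item[(iii)] Let $I$ be admissible for $i$, and let $i\preceq j$. Every position of $j$ strictly contained in $I$ is admissible for $j$.
\end{itemize}
\end{lemma}
\begin{prof}
For (i), take a schedule at speed $1$ and choose a position inside the interval of each tight job. Related jobs have disjoint intervals. By induction on the length, all the chosen positions satisfy (A1) and (A2).

Claim (ii) follows from (A1), or from (A2) for a chain containing $i$ and $j$.

For (iii), every job related to $j$ is related to $i$, and every chain containing $j$ contains $i$. So both conditions are inherited from $I$.
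\end{prof}

If the conclusion of (i) fails, the algorithm reports that the instance is not feasible. Otherwise it will return a schedule. Lemma~\ref{lem:greedy} then gives an assignment $\beta$ of all tight jobs to admissible positions, with congestion at most $L$.

For $I\in\pos$, let $D_I$ be the set of tight jobs $j$ with $q_j<|I|$ that are related to some job for which $I$ is admissible. Consider a chain $C$ that meets $D_I$. Let $j\in C\cap D_I$ have the longest period, and let $i$ be related to $j$ with $I$ admissible for $i$. A chain containing $i$ and $j$ contains all of $C\cap D_I$. So (A2) and Lemma~\ref{lem:greedy} give an assignment $\beta_I$ of $D_I$ to admissible positions \emph{outside} $I$, with congestion at most $L$.

\subsection{Reserving and clearing blocks}

Let $\mu(I)$ be the number of window endpoints in a cell $I$, counted with multiplicity over all jobs. Over the cells of one length, $\mu$ sums to at most $2n$. A cell is \emph{sparse} if $\mu(I)<\sigma/2$, and \emph{heavy} if $\mu(I)\ge\sigma^2/4$. A position of $j$ is \emph{usable} for $j$ if it is sparse or admissible for $j$.

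Cut each $I\in\pos$ into $\sigma$ equal \emph{parts}. At least $\sigma/2$ parts $P$ satisfy
\begin{equation}\label{eq:good}
\mu(P)\le2\mu(I)/\sigma.
\end{equation}
For each such part, the cell of length $|P|/L$ with the same centre as $P$ is a \emph{block of} $I$. Notice that a block determines $I$. A block is the middle third of its parent, and we call the two other thirds its \emph{wings}. They lie in $P$. A block of $I$ \emph{threatens} job $j$ if $I$ is sparse, or if $I$ is admissible for a job related to $j$.

\begin{lemma}\label{lem:wing}
Let a block $Z$ of $I$ threaten $j$ and meet $W_j$. If $j$ is loose or $q_j\le|Z|$, then $W_j$ contains a wing of $Z$.
\end{lemma}
\begin{prof}
If $I$ is sparse, the part around $Z$ has no window endpoint by (\ref{eq:good}), so $W_j$ contains it. Otherwise $W_j\not\subseteq I$ by Lemma~\ref{lem:adm}(ii). An interval that meets $Z$ and leaves $I$ contains a wing.
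\end{prof}

Let $Z$ be a block that threatens a tight job $j$ and contains a position of $j$. We say that $j$ is \emph{mobile} in $Z$ if $W_j$ contains a wing of $Z$ in which at least half of the cells of length $q_j$ are usable for $j$. Otherwise $j$ is \emph{stuck} in $Z$. In both cases, Lemma~\ref{lem:wing} gives
\begin{equation}\label{eq:range}
q_j\le|Z|\le6nq_j.
\end{equation}

\begin{lemma}\label{lem:stuck}
If $j$ is stuck in a block $Z$ of $I$, then $I$ is heavy, $|Z|/q_j<8\mu(I)/\sigma^2$, and $j\in D_I$. Moreover, $I$ is admissible for no job $i\preceq j$.
\end{lemma}
\begin{prof}
Take a wing contained in $W_j$. It has more than $|Z|/(2q_j)$ positions that are not usable for $j$, hence at least one. Each of them contains at least $\sigma/2$ endpoints. Comparing with (\ref{eq:good}) gives the first two claims. As $I$ is not sparse and $Z$ threatens $j$, we have $j\in D_I$. If $I$ were admissible for some $i\preceq j$, all these positions would be usable by Lemma~\ref{lem:adm}(iii).
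\end{prof}

For each $I\in\pos$, the algorithm now \emph{draws} $L$ blocks of $I$, uniformly and with replacement. All draws are independent. Let $F_I$ be the set of jobs $j$ such that $\beta(j)$ lies in a drawn block of $I$ in which $j$ is stuck. This set depends only on the draws for $I$, and $F_I\subseteq D_I$. We first move the stuck jobs:
\[
\gamma(j)=\begin{cases}
\beta_I(j)&\text{for an arbitrary $I$ with $j\in F_I$, if there is one,}\\
\beta(j)&\text{otherwise.}
\end{cases}
\]
A block $Z$ of $K\in\pos$ is \emph{spoiled} for a chain $C$ if there are $I\ne K$ and $j\in C\cap F_I$ such that $\beta_I(j)\subseteq Z$ and $j$ is stuck in $Z$.

\begin{lemma}\label{lem:random}
With probability at least $1/2$, the two following properties hold:
\begin{itemize}
\item[(a)] $\gamma$ has congestion at most $L^2$;
\item[(b)] for every chain $C$ and every $K\in\pos$, some drawn block of $K$ is not spoiled for $C$.
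\end{itemize}
\end{lemma}
\begin{prof}
Fix a chain $C$ and a cell $K\in\pos$.

For (a), let $E_I$ be the event that some $j\in C\cap F_I$ has $\beta_I(j)=K$. These events are independent. By Lemma~\ref{lem:stuck}, (\ref{eq:range}) and (\ref{eq:scales}), $E_I$ is possible only if $I$ is heavy and has one of at most $L/6$ lengths. There are at most $8n/\sigma^2$ heavy cells of each length. At most $L$ jobs of $C$ have $\beta_I(j)=K$. For each of them, $\beta(j)$ lies in a drawn block of $I$ with probability at most $2L/\sigma$. Hence
\[
\sum_I\Pr[E_I]\le\frac L6\cdot\frac{8n}{\sigma^2}\cdot\frac{2L^2}{\sigma}\le\frac12 .
\]
By a union bound over the sets of $L$ events, $L$ or more of them occur with probability at most $2^{-L}$. Otherwise $\gamma$ maps at most $L+(L-1)L=L^2$ jobs of $C$ to $K$.

For (b), fix the draws for all $I\ne K$. By Lemma~\ref{lem:stuck}, the jobs stuck in one block of $I$ can occupy at most
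\[
\frac{8\mu(I)}{\sigma^2}\Bigl(1+\frac13+\frac19+\cdots\Bigr)=\frac{12\mu(I)}{\sigma^2}
\]
different cells of that block. There are at most $L$ drawn blocks, and $\beta$ has congestion at most $L$. So $|C\cap F_I|\le12L^2\mu(I)/\sigma^2$.

If a job is stuck both in a block of $I$ and in a block of $K$, then $|I|/|K|$ lies in $[1/(6n),6n]$ by (\ref{eq:range}). This leaves at most $L/3$ lengths for $I$. Each pair $(I,j)$ spoils at most one block of $K$, so the number of spoiled blocks of $K$ is at most
\[
\frac L3\cdot\frac{12L^2\cdot2n}{\sigma^2}=\frac{8L^3n}{\sigma^2}\le\frac\sigma4 .
\]
The set of these blocks does not depend on the draws for $K$, and $K$ has at least $\sigma/2$ blocks. So all $L$ draws are spoiled with probability at most $2^{-L}$.

There are at most $6n^3$ pairs $(C,K)$, and $12n^3\cdot2^{-L}\le1/2$.
\end{prof}

The algorithm repeats the draws until (a) and (b) hold, which it can check in polynomial time. We then move the mobile jobs.

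\begin{lemma}\label{lem:local}
One can compute in polynomial time an assignment $\delta$ of all tight jobs to usable positions, with congestion at most $L^4$ and the following property. If $\delta(j)$ lies in a drawn block that threatens $j$, then $\gamma(j)$ lies in that block too, and $j$ is stuck in it.
\end{lemma}
\begin{prof}
We give each tight job a list. If $\gamma(j)$ lies in no drawn block in which $j$ is mobile, the list is $\{\gamma(j)\}$. Otherwise let $Z$ be the largest such block, and let $Q$ be a wing that makes $j$ mobile. The list consists of the positions in $Q$ that are usable for $j$ and lie in no block contained in $Q$.

Let us bound the size of a list of this second kind. Consider a block $Z'\subseteq Q$ and the part $P'$ around it. Any cell that contains $Z'$ and is strictly contained in $P'$ is the middle third of its parent. A wing is not a middle third, so $P'\subseteq Q$. Thus the blocks of one length inside $Q$ cover at most a fraction $1/L$ of $Q$. By (\ref{eq:range}) and (\ref{eq:scales}), those of length at least $q_j$ cover at most $1/6$ of $Q$. So the list has at least $(\frac12-\frac16)|Q|/q_j=|Q|/(3q_j)$ elements.

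Spread each job uniformly over its list, and fix a chain $C$ and a cell $K$. The jobs of $C$ with a list of the first kind put weight at most $L^2$ on $K$. The others reach $K$ through at most $L/6$ wings $Q\supseteq K$, and each wing determines its block $Z$. At most $L^2|Q|/|K|$ jobs of $C$ have $q_j=|K|$ and $\gamma(j)\subseteq Z$. Each of those that use $Q$ puts weight at most $3|K|/|Q|$ on $K$. The total is at most $L^2+L^3/2\le L^3$, and Lemma~\ref{lem:greedy} gives $\delta$.

Now let $\delta(j)$ lie in a drawn block $Z'$ that threatens $j$. For a list of the first kind, the property is immediate. For the second kind, $Z'$ meets $Q$ and is not contained in it. So $Z'$ contains the parent of $Q$, hence $Z$ and $\gamma(j)$. By the maximality of $Z$, job $j$ is stuck in $Z'$.
\end{prof}

For each tight job $i$, let $Z_i$ be a drawn block of $\delta(i)$ that is not spoiled for $C_i$. As $\delta(i)$ is usable for $i$, this block threatens every job related to $i$.

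\begin{lemma}\label{lem:free}
No tight job $j$ related to $i$ has $\delta(j)\subseteq Z_i$.
\end{lemma}
\begin{prof}
Assume the contrary, and let $K=\delta(i)$. By Lemma~\ref{lem:local}, $\gamma(j)\subseteq Z_i$ and $j$ is stuck in $Z_i$. By Lemma~\ref{lem:stuck}, $K$ is heavy. It is therefore not sparse, so it is admissible for $i$. The same lemma excludes $i\preceq j$, so $j\in C_i$.

If $j$ were in no set $F_I$, we would have $\beta(j)=\gamma(j)\subseteq Z_i$, and thus $j\in F_K$. So $\gamma(j)=\beta_I(j)$ for some $I$ with $j\in F_I$. Since $\beta_I(j)$ lies outside $I$ and inside $K$, we have $I\ne K$. Then $Z_i$ is spoiled for $C_i$, a contradiction.
\end{prof}

\subsection{Approximation}

\begin{theorem}\label{th:upper}
On row-confined harmonic instances, a randomized algorithm with expected polynomial running time achieves speed $S=12\sigma L^7=O(n^{1/3}\log^8n)$.
\end{theorem}
\begin{prof}
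It remains to choose the starting times.

\emph{Seats.} Take the drawn blocks by non-decreasing length. Inside each drawn block $Z$ of a cell $I$, we choose an interval of length $|Z|/(2L^2)$, called its \emph{seat}. It must avoid the seats of the drawn blocks of all $I'\in\pos$ with $Z\subsetneq I'\subsetneq I$. Since $|I|/|Z|=\sigma L\le3^L$, there are fewer than $L$ such cells. So there are fewer than $L^2$ seats to avoid, each shorter than $|Z|/(2L^2)$. They leave at least half of $Z$ free, in at most $L^2$ intervals. One of these is long enough, and we put the seat at its left end.

\emph{Tight jobs.} Cut each seat into $L^4$ equal slots, and take the tight jobs by non-decreasing period. Job $i$ starts at the beginning of a slot of the seat of $Z_i$ that no earlier related job has taken. Such a slot exists: the earlier related jobs with the same block lie in $C_i$ and have the same position, and $\delta$ has congestion at most $L^4$. The slot lies in $W_i$ and has length $q_i/(2\sigma L^7)>p_i/S$.

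Let $i$ and $j$ be distinct related tight jobs. If $q_i=q_j$, they use disjoint blocks or different slots. Assume that $q_j<q_i$ and that their seats intersect. Then $\delta(j)$ meets $Z_i$, and Lemma~\ref{lem:free} gives $Z_i\subsetneq\delta(j)\subsetneq\delta(i)$. This contradicts the choice of the seat of $Z_i$.

\emph{Loose jobs.} Insert them by non-decreasing window length, and consider job $j$. If a related tight job $i$ meets $W_j$, then $|Z_i|\le|W_j|$ by Lemma~\ref{lem:wing}. We bound the length covered in $W_j$ by the related jobs already placed.
\begin{itemize}
\item For each length up to $|W_j|$, the blocks of that length which meet $W_j$ have total length at most $3|W_j|$. By (\ref{eq:scales}), the jobs with $|Z_i|\ge|W_j|/n$ cover at most $\frac L6\cdot\frac{3|W_j|}{2L^2}=\frac{|W_j|}{4L}$.
\item The jobs with $|Z_i|<|W_j|/n$ cover at most $|W_j|/(2L^2)$.
\item Each earlier loose job lasts less than $|W_j|/(nS)$, so these jobs cover at most $|W_j|/S$.
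\end{itemize}
So at least half of $W_j$ is free, in at most $n$ intervals. One of them has length at least $|W_j|/(2n)>p_j/2\ge p_j/S$, and we start $j$ at its left end.

All steps handle polynomially many rational numbers of polynomial size. The expected number of rounds of draws is at most $2$.
\end{prof}

By Theorem~\ref{th:lower}, an algorithm of the same kind achieving speed $n^{1/3-\varepsilon}$ would imply NP${}={}$ZPP.

\subsection{Windows spanning several rows}\label{sec:general}

Theorems~\ref{th:lower} and~\ref{th:two} hold all the more for arbitrary windows. The proof of Theorem~\ref{th:upper} uses the fixed rows, and without them we only prove a weaker upper bound.

\begin{lemma}
For harmonic periods and arbitrary windows, speed $S=6n$ can be achieved in expected polynomial time.
\end{lemma}
\begin{prof}
Let $T$ be the smaller period of two jobs $i$ and $j$. They collide exactly when $s_i-s_j$ is congruent modulo $T$ to a number in $(-p_i/S,p_j/S)$. The same criterion at speed $1$ shows that $p_i+p_j\le T$ in a feasible instance. We report infeasibility if this fails for some pair.

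Insert the jobs by non-decreasing window length, at starting times that are multiples of $1/S$. Job $i$ has at least $(S-1)|W_i|$ candidate times. An earlier job $j$ excludes at most $(p_i+p_j)(|W_i|/T+1)\le3|W_i|$ of them. So at least half of the candidates are free, and one is found by random sampling.
\end{prof}

\section{Conclusion}

Unless P${}={}$NP, the constant guarantee obtained from ruled 2D packing does not extend to arbitrary release dates and deadlines, even with two periods. For row-confined harmonic instances written in binary, the best exponent of $n$ in a speed achievable in expected polynomial time is $1/3$, unless NP${}={}$ZPP. For windows spanning several rows, we have only located this exponent between $1/3$ and $1$.

\end{document}
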